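# Subspace Clustering with Missing Data by Counting Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering with missing data (SCMD) asks for $K$ subspaces of dimension $r$ in $\mathbb{R}^d$, given partially observed points on them. Pimentel-Alarcón and Nowak showed that $\mathcal{O}(rd)$ points per subspace suffice when each is observed on $\mathcal{O}(\max\{r,\log d\})$ random coordinates. We give a short, self-contained proof of their theorem. It consists of a parameter count, which limits how many points a wrong subspace can fit, and a coupon-collector estimate. The proof also gives more: $r(d-r)+1$ points per subspace and $r+\mathcal{O}(\log(Kd))$ entries per point suffice, and the hypothesis $r\le d/6$ is unnecessary.

## 1. Introduction

Suppose that each column of a $d\times N$ matrix $\mathbf X$ belongs to one of $K$ unknown $r$-dimensional subspaces, and that only some entries of $\mathbf X$ are revealed. SCMD is the task of recovering the collection $\mathcal U^\star$ of these subspaces. It appears in computer vision and network inference (Kanatani, 2001; Eriksson et al., 2012). For $K=1$ it is low-rank matrix completion (LRMC).

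The first guarantees needed on the order of $d^{\log d}$ or $d^{r+1}$ columns per subspace (Eriksson et al., 2012; Pimentel-Alarcón et al., 2014). Pimentel-Alarcón & Nowak (2016) lowered this to $(r+1)(d-r+1)$. They use $r$ blocks of columns to produce finitely many candidate subspaces, and one more block to reject the wrong candidates. The argument passes through two auxiliary theorems and eight lemmas. Four of those lemmas come from earlier work on finite completability and subspace identifiability (Pimentel-Alarcón et al., 2015a;b). We know of no other proof for general $K$.

### Organization and Main Contributions

Section 2 gives the model and the theorem. Section 3 gives a deterministic condition on $r(d-r)+1$ columns from each subspace. Section 4 contains the main idea: a true subspace fits $r(d-r)+1$ of the selected columns, while any other subspace fits at most $r(d-r)$. Uniqueness then follows from the pigeonhole principle. Section 5 compares this route with earlier ones, and Section 6 contains the proofs. Beyond elementary linear algebra and probability, they use one textbook fact about fields.

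## 2. Model and Main Result

Fix $1\le r<d$, and write $\mathrm{Gr}(r,\mathbb R^d)$ for the set of $r$-dimensional subspaces of $\mathbb R^d$. Let $\mathcal U^\star=\{S_1^\star,\dots,S_K^\star\}$, and let $\mathbf X^k$ consist of the columns of $\mathbf X$ drawn from $S_k^\star$. Put
$$n:=r(d-r)+1 .$$
We make three assumptions.

- **A1** The subspaces $S_k^\star$ are independent and uniformly distributed on $\mathrm{Gr}(r,\mathbb R^d)$.
- **A2** Given $\mathcal U^\star$, the columns of $\mathbf X$ are independent, and each column of $\mathbf X^k$ has a density on $S_k^\star$.
- **A3** Every $\mathbf X^k$ has at least $n$ columns.

Column $\mathbf x_i$ is observed on a set of rows $\omega_i\subseteq\{1,\dots,d\}$, and $\mathbf X_{\mathbf\Omega}$ denotes the observed data. A set of rows used as a subscript restricts a vector, matrix or subspace to those rows.

A subspace $S$ *fits* column $i$ if $(\mathbf x_i)_{\omega_i}\in S_{\omega_i}$. A collection of subspaces *fits* $\mathbf X_{\mathbf\Omega}$ if every column is fit by one of its members. We call $\mathcal U^\star$ *identifiable* if it is the only collection of at most $K$ members of $\mathrm{Gr}(r,\mathbb R^d)$ that fits $\mathbf X_{\mathbf\Omega}$. In that case one recovers $\mathcal U^\star$, without knowing $K$, as the smallest collection that fits the data.

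**Theorem 1.** *Let **A1**–**A3** hold, and let $r<\ell\le d$. Suppose the sets $\omega_i$ are independent of one another and of $(\mathcal U^\star,\mathbf X)$, and that each has at least $\ell$ elements and is uniformly distributed given its size. Then $\mathcal U^\star$ is identifiable with probability at least*
$$1-Krd^3e^{-(\ell-r)/2}. \tag{1}$$
*In particular, this probability is at least $1-K(r+1)\epsilon$ whenever $\epsilon>0$ and*
$$\ell\ \ge\ \max\left\{12\left(\log\tfrac d\epsilon+1\right),\ 2r\right\}. \tag{2}$$

Since $n\le(r+1)(d-r+1)$, this contains Theorem 1 of Pimentel-Alarcón & Nowak (2016).

We use **A1**–**A2** only as follows. Generate $S_k^\star$ as the span of a $d\times r$ matrix $\mathbf U_k$ with independent standard Gaussian entries. Write each column of $\mathbf X^k$ as $\mathbf x_i=\mathbf U_k\boldsymbol\theta_i$ with $\boldsymbol\theta_i\in\mathbb R^r$. The entries of all the $\mathbf U_k$ and $\boldsymbol\theta_i$ are the *parameters*, and there are
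$$p:=Krd+Nr$$
of them.

The parameters are *generic* if they are algebraically independent, meaning that no nonzero polynomial with rational coefficients vanishes at them. They have a joint density, and each of these countably many polynomials vanishes only on a null set. So the parameters are generic with probability 1. Generic parameters have two properties.

- **G1** Any $r$ rows of $\mathbf U_k$ are linearly independent.
- **G2** If a column of $\mathbf X^k$ is observed on more than $r$ rows, then no $S_j^\star$ with $j\ne k$ fits it. In particular, the $K$ subspaces are distinct.

Indeed, every $r\times r$ minor of $\mathbf U_k$, and every $(r+1)\times(r+1)$ minor of $[\,\mathbf U_j\ \ \mathbf U_k\boldsymbol\theta_i\,]$, is a nonzero integer polynomial in the parameters.

## 3. Deterministic Conditions for SCMD

Our condition measures how much of a subspace is left undetermined by its restrictions to the sets $\omega_i$.

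**Definition 1** (Excess)**.** *For $S\in\mathrm{Gr}(r,\mathbb R^d)$ and a set $J$ of column indices, let*
$$V(S,J):=\{\mathbf v\in\mathbb R^d:\ \mathbf v_{\omega_i}\in S_{\omega_i}\text{ for every } i\in J\}.$$
*This is a linear space containing $S$. The* excess *of a set $J$ of columns of $\mathbf X^k$ is*
$$t_k(J):=\dim V(S_k^\star,J)-r .$$

The empty set has excess $d-r$, and adding columns never increases the excess.

**Theorem 2.** *Let the parameters be generic, and let every column be observed on more than $r$ rows. Suppose that for each $k$ there is a set $C_k$ of $n$ columns of $\mathbf X^k$ such that*

(i) *every proper subset $J$ of $C_k$ satisfies*
$$|J|+r\,t_k(J)\ \le\ r(d-r). \tag{3}$$

*Then $\mathcal U^\star$ is identifiable.*

In words, any $m<n$ columns of $C_k$ must lower the excess by at least $m/r$.

**Example 1.** *Let $r=1$ and $|\omega_i|=2$, and view the sets $\omega_i$ as edges on the vertices $1,\dots,d$. Then $\dim V(S_k^\star,J)$ is the number of connected components of the graph with edge set $J$, so (3) says that $J$ is a forest. Thus* (i) *says that the $d$ edges of $C_k$ form a cycle through all the vertices.*

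## 4. How Many Columns Can a False Subspace Fit?

Call $S\in\mathrm{Gr}(r,\mathbb R^d)$ *false* if $S\notin\mathcal U^\star$. A false subspace may be chosen after seeing the data, and it may imitate different true subspaces on different rows. One bound covers all such choices.

**Theorem 3.** *Under the hypotheses of Theorem 2, every false subspace fits at most $r(d-r)$ of the columns in $C_1\cup\dots\cup C_K$.*

The idea is that a subspace which fits many columns gives a short description of the parameters. It costs $r(d-r)$ numbers to describe $S$. Now $S$ can fit a column of $\mathbf X^k$ in two ways.

- If $S$ and $S_k^\star$ have the same restriction to $\omega_i$, then knowing $S$ constrains $\mathbf U_k$. By (i), such columns save at least one number each on average.
- If the restrictions differ, then the fit imposes a linear equation on $\boldsymbol\theta_i$, which also saves one number.

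Generic parameters cannot be described by fewer than $p$ numbers, so the savings cannot exceed the cost.

## 5. Implications and Earlier Work

Once $\mathcal U^\star$ is known, **G2** assigns every column to its subspace and **G1** determines its missing entries. By (1), all of this succeeds with probability at least $1-\delta$ when $\ell\ge r+2\log(Krd^3/\delta)$. Like the original theorem, this is an information-theoretic statement and gives no efficient algorithm. We neither use nor reprove the combinatorial criteria and certification algorithm of Pimentel-Alarcón & Nowak (2016).

From that paper we take the model, the notion of a false subspace, and the plan of verifying a deterministic condition for random samples. Its use of proper subsets, which we keep, goes back to Pimentel-Alarcón (2014). The space $V(S,J)$ is the kernel studied by Pimentel-Alarcón et al. (2015b). Inequality (3) is the finite completability inequality of Pimentel-Alarcón et al. (2015a), with the number of observed rows replaced by $d-t_k(J)$. Tsakiris (2023) revisited the algebraic geometry of that work and proved completability of block patterns for a single subspace.

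Arguments with generic parameters are standard in LRMC (Singer & Cucuringu, 2010; Király et al., 2015). Aggarwal & Aeron (2015) count dimensions for unions of subspaces, but with generic linear measurements instead of entries. Our union bound is the classical one for Hall's condition in random bipartite graphs (Erdős & Rényi, 1964). Tracking a rank as random constraints arrive is familiar from rigidity theory (Lew et al., 2023).

The simplification has two sources. First, Theorem 3 counts the parameters of the subspaces and of the columns together. This replaces finite completability, hold-out validation, and the separate treatment of columns from different subspaces. Second, Lemma 1 below bounds the excess directly. So no theorem is needed to convert row counts into linear independence.

## 6. Proofs

### Proof of Theorem 2

Consider the $Kn$ columns in $C_1\cup\dots\cup C_K$. By **G2**, each true subspace fits exactly $n$ of them. By Theorem 3, each false subspace fits at most $n-1$. A collection of at most $K$ subspaces that fits all $Kn$ columns must therefore consist of $K$ true subspaces, and so it equals $\mathcal U^\star$. $\square$

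### Proof of Theorem 1

Condition on generic values of the parameters. Rounding up, we may take $\ell$ to be an integer. Replace each $\omega_i$ by a uniformly random $\ell$-element subset of itself. Any collection that fit the data still fits it, so it suffices to treat independent uniform sets $\omega_i$ of size exactly $\ell$.

Fix $k$ and a set $C_k$ of $n$ columns of $\mathbf X^k$. Write $t:=t_k$ and $D:=d-r$.

**Lemma 1.** *For every fixed $J\subseteq C_k$ and every integer $1\le s\le D$,*
$$\mathsf P\big(t(J)\ge s\big)\ \le\ \binom Ds\, e^{-(\ell-r)s|J|/D}.$$

*Proof.* Reveal the sets $\omega_i$, $i\in J$, one at a time. Consider the step that reveals a set $\omega$. Let $V\supseteq V'$ be the spaces $V(S_k^\star,\cdot)$ before and after this step, and let $\tau,\tau'$ be the corresponding excesses. Draw $\omega$ by first choosing a set $R$ of $r$ rows, and then choosing $\ell-r$ of the other $D$ rows.

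Let $Z$ and $Z'$ consist of the vectors in $V$ and $V'$, respectively, that vanish on $R$. Both $V$ and $V'$ contain $S_k^\star$, whose restriction to $R$ is all of $\mathbb R^r$ by **G1**. Hence $\dim Z=\tau$ and $\dim Z'=\tau'$.

Before drawing the last $\ell-r$ rows, choose a set $T$ of $\tau$ linearly independent rows of a basis matrix of $Z$. Then $T$ is disjoint from $R$, and a vector of $Z$ is determined by its entries on $T$.

Let $\mathbf v\in Z'$. On $\omega$ it agrees with some $\mathbf u\in S_k^\star$. Since $\mathbf u_R=\mathbf v_R=\mathbf 0$, property **G1** gives $\mathbf u=\mathbf 0$. So $\mathbf v$ vanishes on all of $\omega$, and it is determined by its entries on $T\setminus\omega$. Therefore
$$\tau'\le|T\setminus\omega| .$$

It follows that $\binom{\tau'}{s}$ is at most the number of $s$-element subsets of $T$ that miss $\omega$. Each such subset is missed by the last $\ell-r$ rows with probability at most $(1-s/D)^{\ell-r}$. Thus, given the earlier steps,
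$$\mathsf E\binom{\tau'}{s}\ \le\ \binom{\tau}{s}\,e^{-(\ell-r)s/D}.$$
The excess starts at $D$, so $|J|$ steps give $\mathsf E\binom{t(J)}{s}\le\binom Ds e^{-(\ell-r)s|J|/D}$. The lemma follows because $\binom{t(J)}{s}\ge1$ whenever $t(J)\ge s$. $\square$

Suppose that (i) fails for $C_k$. Then some $J\subsetneq C_k$ has $|J|\ge n-rs$, where $s:=t(J)\le D$. Since $|J|<n$, we have $s\ge1$. Removing columns does not lower the excess, so some set of exactly $n-rs$ columns has excess at least $s$. By Lemma 1,
$$\mathsf P\big(\text{(i) fails for }C_k\big)\ \le\ \sum_{s=1}^{D}\binom n{rs}\binom Ds\,e^{-(\ell-r)s(n-rs)/D}. \tag{4}$$

For each $s$, put $\mu:=\min\{rs,\,n-rs\}$. Since $n-rs=r(D-s)+1$, we have $\mu\ge1$ and $\mu\ge\min\{s,D-s\}$. Also $rD<n\le rd$. Hence
$$\binom n{rs}\le(rd)^\mu,\qquad \binom Ds\le d^{\mu},\qquad \frac{s(n-rs)}{D}\ge\frac{rs(n-rs)}{n}\ge\frac\mu2 .$$
So each term of (4) is at most $q^\mu$, where $q:=rd^2e^{-(\ell-r)/2}$. If $q\le1$, then (i) fails with probability at most $dq$. If $q>1$, the same bound is trivial. A union bound over $k$, together with Theorem 2, proves (1).

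Finally, assume (2). Then $\ell-r\ge\ell/2\ge6\log(d/\epsilon)$, so
$$Krd^3e^{-(\ell-r)/2}\le Kr\epsilon^3 .$$
This is at most $K(r+1)\epsilon$ for $\epsilon\le1$, and for $\epsilon>1$ there is nothing to prove. $\square$

### Proof of Theorem 3

We use the basic property of transcendence degree (Lang, 2002, Chapter VIII, §1).

**Fact.** *A field generated over $\mathbb Q$ by $g$ real numbers does not contain $g+1$ algebraically independent numbers.*

Let $S$ be false. For each $k$, define
$$J_k:=\{i\in C_k:\ (S_k^\star)_{\omega_i}\subseteq S_{\omega_i}\}.$$
Let $A$ be the set of all other columns in $C_1\cup\dots\cup C_K$ that $S$ fits. We must show that $|A|+\sum_k|J_k|\le r(d-r)$.

By **G1**, $(S_k^\star)_{\omega_i}$ has dimension $r$, so the inclusions defining $J_k$ are equalities. Therefore
$$V_k:=V(S,J_k)=V(S_k^\star,J_k).$$
This space contains the two distinct subspaces $S$ and $S_k^\star$, so $t_k(J_k)\ge1$. On the other hand, (3) applied to any $n-1$ columns of $C_k$ shows that $t_k(C_k)=0$. Hence $J_k$ is a proper subset of $C_k$, and (3) gives
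$$r\dim V_k\ \le\ rd-|J_k| . \tag{5}$$

We now build a field containing all $p$ parameters by adjoining numbers to $\mathbb Q$ in three steps.

1. *The subspace $S$.* It has a basis matrix in which some $r$ rows form the identity. Adjoin the other $r(d-r)$ entries, and call the resulting field $F$. By Gaussian elimination, each $S_{\omega_i}$ is the solution set of linear equations with coefficients in $F$. The same is then true of $V_k=V(S,J_k)$, so $V_k$ has a basis with entries in $F$.

2. *The matrices $\mathbf U_k$.* The $r$ columns of $\mathbf U_k$ lie in $V_k$. Adjoin their coordinates in the basis just found. By (5), this takes at most $rd-|J_k|$ numbers for each $k$. The field now contains every entry of every $\mathbf U_k$.

3. *The vectors $\boldsymbol\theta_i$.* Let $i\in A\cap C_k$. Since $i\notin J_k$, one of the equations $\mathbf a^{\mathsf T}\mathbf y=0$ defining $S_{\omega_i}$ over $F$ has $\mathbf a^{\mathsf T}(\mathbf U_k)_{\omega_i}\ne\mathbf 0$. Since $S$ fits column $i$,
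$$\mathbf a^{\mathsf T}(\mathbf U_k)_{\omega_i}\,\boldsymbol\theta_i=0 .$$
The coefficients of this nontrivial equation are already in the field, so it expresses one entry of $\boldsymbol\theta_i$ through the other $r-1$. Adjoin those $r-1$ entries. For every column $i\notin A$ of $\mathbf X$, adjoin all $r$ entries of $\boldsymbol\theta_i$.

The final field contains the $p$ algebraically independent parameters. By the Fact,
$$p\ \le\ r(d-r)+\sum_{k=1}^K\big(rd-|J_k|\big)+\big(Nr-|A|\big)\ =\ p+r(d-r)-\sum_{k=1}^K|J_k|-|A| .$$
Cancelling $p$ gives the required bound. $\square$
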